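# Sharp Rates for Recovering the Quantile Density of a Noisy Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-on-scalar regression often represents an image by a transformation of the quantile density $q$ of its intensities. This paper determines how well $q$ can be recovered for images in a Hölder ball of order $\alpha\ge1$ on $[0,1]^d$, $d\ge2$, with no assumption on the intensity distribution. From $m$ pixels on a regular grid with Gaussian white noise, the minimax $L_1$ risk has exact order
$$1\ \ (\alpha<d),\qquad (\log m)^{-d}\ \ (\alpha=d),\qquad m^{-(\alpha-d)/(2\alpha+d)}\ \ (\alpha>d).$$
The same rates hold for the squared $L_2$ error of $\sqrt q$. The log quantile density can be estimated uniformly consistently at every clipping level if and only if $\alpha\ge d$. For unrestricted population quantile curves of $q$, pooling $n$ subjects raises the effective number of pixels by at most a factor $n^\zeta$, for any fixed $\zeta>0$. These results rest on the sharp modulus of continuity of the map from an image to $q$. At $\alpha=d$ the proof uses a quantitative Sard theorem at the critical smoothness.

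**Keywords:** Imaging response; Log quantile density; Minimax rate; Rearrangement; Sard's theorem.

## 1 Introduction

Tumors differ so much between patients that their images cannot be compared pixel by pixel. Distribution-based methods keep only the distribution of the intensities. Yang et al. (2020) regress its quantile function $Q$ on covariates. Zhou et al. (2022) fit a single-index quantile regression to the log quantile density (LQD) $\log Q'$, and name the square-root velocity function $\sqrt{Q'}$ as an alternative. Their inference presupposes that $q=Q'$ can be recovered from the pixels.

Existing theory for this step is of two kinds. The first treats the measurements as independent draws from a smooth density (Petersen & Müller 2016, Jacobsen & Neumeyer 2026). The second studies level sets and sorted values of an estimated function at levels where its gradient does not vanish (Chernozhukov et al. 2018, Qiao 2021). However, pixels are values of a spatial function, and that function has critical points. One nondegenerate saddle in a planar image already makes the intensity density unbounded.

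The closest earlier work is in analysis. Almgren & Lieb (1989) proved that, for $d\ge2$, symmetric decreasing rearrangement is continuous in Sobolev norm at functions of class $C^{d-1,1}$, and can be discontinuous at functions of any lower Hölder smoothness. The threshold is that of Sard's theorem (Whitney 1935, Bates 1993). Their result is qualitative. The bounds of Yomdin (1983) on near-critical values are quantitative, but give no decay at the threshold itself.

This paper finds the exact modulus of continuity of $\nu\mapsto q$ on Hölder balls over the cube, below, at and above the threshold. It then derives the minimax rates in the abstract. For twice differentiable planar images, the best possible rate is $(\log m)^{-2}$. For twice differentiable volumes, no estimator is uniformly consistent. Above the threshold, the rate is the classical one for the $d$-th derivative of the image (Stone 1982), although $q$ is defined by a single differentiation.

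The location of the threshold is due to Almgren and Lieb. Our lower bounds adapt Whitney's staircase, and one of them uses moment matching as in Lepski et al. (1999). Approximation by piecewise polynomials follows Yomdin. To our knowledge, the moduli, the minimax rates and the critical Sard estimate (Lemma 4) are new.

## 2 Methods

### 2.1 Image model and quantile density response

Let $\mathcal T=[0,1]^d$ with $d\ge2$, and write $|A|$ for Lebesgue measure. For a bounded function $\nu$ on $\mathcal T$, put
$$F_\nu(y)=|\{t:\nu(t)\le y\}|,\qquad Q_\nu(s)=\inf\{y:F_\nu(y)\ge s\},\qquad q_\nu=Q_\nu'\ \text{ a.e. on }(0,1).$$
If the intensities have a density $f$, then $\log q_\nu=-\log f(Q_\nu)$ is the LQD response.

Fix $\alpha\ge1$ and $L>0$, and let $k$ be the largest integer below $\alpha$. The class $\mathcal H$ consists of the functions whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(\alpha-k)$-Hölder with constant $L$. For $\alpha=d$ this is a ball of $C^{d-1,1}$. Lemma 1 shows that $Q_\nu$ is absolutely continuous for $\nu\in\mathcal H$.

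We observe
$$Y_l=\nu(t_l)+e_l,\qquad l=1,\dots,m, \tag{1}$$
where the $t_l$ are the centers of a regular grid of $m\ge2^d$ pixels and the $e_l$ are independent $N(0,\sigma^2)$, $\sigma>0$.

In a study with $n$ subjects, the images $\nu_1,\dots,\nu_n$ are drawn independently from an unknown law $\Pi$ on $\mathcal H$. Each is observed through (1) with independent noise. Let $\xi(\tau,s)$ be the $\tau$-quantile of $q_{\nu_1}(s)$. Then $\log\xi(\tau,\cdot)$ is the target of an intercept-only quantile regression of the LQD response.

### 2.2 Estimation procedure

For $\alpha\ge d$ the procedure has three steps.

In step (i), divide $\mathcal T$ into dyadic cubes of side $h\asymp m^{-1/(2\alpha+d)}$. On each cube, fit a polynomial of degree $k$ by least squares. If a fit is constant, add $h^\alpha$ times the first coordinate. Call the resulting function $\hat P$.

In step (ii), set $\hat q=q_{\hat P}$ if $\alpha>d$. If $\alpha=d$, let $\hat\nu$ be a point closest to $\hat P$ in a fixed finite $m^{-1}$-net of $\mathcal H$, in the supremum norm, and set $\hat q=q_{\hat\nu}$.

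In step (iii), let $\hat\xi(\tau,s)$ be the empirical $\tau$-quantile of $\hat q_1(s),\dots,\hat q_n(s)$.

If $\alpha<d$, or if $m$ is too small for the fits to be unique, take $\hat q=0$.

## 3 Asymptotic properties

Throughout, $d\ge2$ and $\alpha\ge1$. The constants $c,C,\theta>0$, and those implicit in $\asymp$, depend only on $(d,\alpha,L,\sigma)$ unless indicated. All proofs are in the Supplementary Material.

**Theorem 1.** *For $0<\epsilon\le1/2$,*
$$\sup\big\{\|q_\nu-q_{\tilde\nu}\|_1:\ \nu,\tilde\nu\in\mathcal H,\ \|\nu-\tilde\nu\|_\infty\le\epsilon\big\}\asymp
\begin{cases}1,&\alpha<d,\\ \{\log(1/\epsilon)\}^{-d},&\alpha=d,\\ \epsilon^{1-d/\alpha},&\alpha>d.\end{cases}$$

The next results give the statistical limits. For $x\ge2$, define
$$r(x)=1\ \ (\alpha<d),\qquad r(x)=(\log x)^{-d}\ \ (\alpha=d),\qquad r(x)=x^{-(\alpha-d)/(2\alpha+d)}\ \ (\alpha>d).$$

**Theorem 2.** *In model (1), with infima over all nonnegative estimators,*
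$$\inf_{\hat q}\sup_{\nu\in\mathcal H}\mathbb E\|\hat q-q_\nu\|_1\ \asymp\ \inf_{\hat q}\sup_{\nu\in\mathcal H}\mathbb E\big\|\sqrt{\hat q}-\sqrt{q_\nu}\big\|_2^2\ \asymp\ r(m).$$
*The estimator of Section 2.2 attains both rates. Its upper bounds hold for any mean-zero noise, possibly spatially dependent, whose covariance matrix is at most $\sigma^2$ times the identity.*

The second loss is the squared distance between square-root velocity functions, which underlies the Fisher–Rao geometry (Srivastava & Klassen 2016). The LQD itself equals $-\infty$ at intensities where the image has a plateau. We therefore clip it, writing $[x]_T=\max\{-T,\min(x,T)\}$.

**Corollary 1.** *Consider model (1).*

*(i) If $\alpha\ge d$, then for every $T>0$,*
$$\sup_{\nu\in\mathcal H}\mathbb E\big\|[\log\hat q]_T-[\log q_\nu]_T\big\|_2^2\le C_T\,r(m).$$

*(ii) If $\alpha<d$, there are $T,c>0$ such that, for every $m$ and every estimator $\hat\Psi$,*
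$$\sup_{\nu\in\mathcal H}\mathbb E\big\|[\hat\Psi]_T-[\log q_\nu]_T\big\|_2^2\ge c.$$

**Theorem 3.** *For every $\zeta>0$ there is $c_\zeta>0$ such that, for all $n$ and $m$,*
$$c_\zeta\,r(mn^\zeta)\le\inf_{\hat\xi}\sup_\Pi\ \mathbb E\int_0^1\!\!\int_0^1|\hat\xi(\tau,s)-\xi(\tau,s)|\,ds\,d\tau\le C\{n^{-1/2}+r(m)\}.$$
*The lower bound also holds for the $L_1$ error of the median curve $\xi(1/2,\cdot)$ alone.*

Theorem 3 tells us when this risk can be $O(n^{-1/2})$.

- For $\alpha<d$, it never can. The risk does not even tend to zero.
- For $\alpha=d$, it can if and only if $\log m\gtrsim n^{1/(2d)}$.
- For $\alpha>d$, it can if $m\ge n^{\kappa}$, where $\kappa=(2\alpha+d)/\{2(\alpha-d)\}$. It cannot if $m\le n^{\kappa'}$ for some fixed $\kappa'<\kappa$.

## 4 Discussion

Passing to the quantile density removes the need for registration, but costs $d$ derivatives of the image. The quantile function has no such cost, since $\|Q_\nu-Q_{\tilde\nu}\|_\infty\le\|\nu-\tilde\nu\|_\infty$. The choice between these two responses is therefore a statistical one as well as a geometric one.

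The lower bounds are worst-case statements over smooth images. They do not apply if the intensity densities, or the regression curves in $s$, are also assumed smooth. They show that such assumptions are a real restriction, which smoothness of the image does not supply.

The region of interest here is a cube, and the estimator uses $\alpha$, and also $L$ when $\alpha=d$. We do not claim that the rate in Corollary 1(i) is sharp, or that the factor $n^\zeta$ in Theorem 3 can be removed. No numerical study is included.

## SUPPLEMENTARY MATERIAL

### S1 Preliminaries

We use three known facts.

**(F1)** Let $f$ be the density of the absolutely continuous part of the distribution of $\nu$. For a.e. $s$ we have $q(s)=1/f(Q(s))$, unless $Q(s)$ lies in a null set carrying the singular part, in which case $q(s)=0$. Hence
$$\int_0^1\phi(Q(s))\,q(s)\,ds=\int_{\{f>0\}}\phi(y)\,dy\qquad\text{for }\phi\ge0.$$

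**(F2)** A nonzero polynomial $p$ of degree at most $k$, $k\geq1$, satisfies
$$|\{t\in U:|p(t)|\le\eta\sup\nolimits_U|p|\}|\le C\eta^{1/k}|U|$$
on every cube $U$ (Brudnyi & Ganzburg 1973). The same holds for vector-valued $p$, by taking its largest component.

**(F3)** Let $p,\tilde p$ be nonconstant polynomials of degree at most $k$. Let $g,\tilde g$ be the densities of the images of Lebesgue measure on a cube under $p,\tilde p$. After deleting at most $C$ points from $\mathbb R$, the function $g$ is continuous and monotone on each remaining interval. After deleting at most $C$ more, $g-\tilde g$ has constant sign on each.

To see (F3), note that $|\{t\in[0,1]^d:p(t)\le y\}|$, as a function of $y$ and the coefficients, is a polynomial in globally subanalytic functions and their logarithms (Comte et al. 2000). It and its $y$-derivative are therefore definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries & Miller 1994). The monotonicity and uniform finiteness theorems (van den Dries 1998, Chapter 3) give the claim.

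**Lemma 1.** *For $\nu\in\mathcal H$, the function $Q_\nu$ is absolutely continuous, and $q_\nu(s)\le\bar q(s):=C\{s(1-s)\}^{-(d-1)/d}$ for a.e. $s$. In particular, $\bar q$ is an integrable envelope.*

*Proof.* Let $s<s'$, $y=Q(s)$ and $y'=Q(s')$. Since $\nu$ is Lipschitz, the coarea formula and the relative isoperimetric inequality in the cube give
$$s'-s\ge|\{y<\nu<y'\}|\ge c\int_y^{y'}\{F(z)(1-F(z))\}^{(d-1)/d}\,dz.$$
Here $F(z)\in[s,s']$. So $Q$ is locally Lipschitz with the stated bound on its derivative. ∎

### S2 Upper bounds for $\alpha>d$

Fix $\nu\in\mathcal H$ and a dyadic $h$, and put $\epsilon=h^\alpha$. On each dyadic cube $I$ of side $h$, let $P_I$ be the Taylor polynomial of $\nu$ of degree $k$ at the center. If it is constant, add $\epsilon$ times the first coordinate. Call the resulting function $P=P^h$. For some $C_0\ge1$,
$$|P_I-\nu|\le C_0\epsilon,\qquad|\nabla P_I-\nabla\nu|\le C_0\epsilon/h\qquad\text{on }I.$$
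Let $R_I=P_I(I)$, and let $f_I$ be the density of the image of Lebesgue measure on $I$ under $P_I$. Then $P$ has intensity density $f=\sum_If_I$.

**Lemma 2.** *There are numbers $0<b_I\le B_I$ and sets $W_I$, each a union of at most $C$ intervals of length at most $C\epsilon$, such that*
$$f\ge b_I\quad\text{and}\quad f_I\le B_I\qquad\text{on }R_I\setminus W_I.$$
*Moreover, $\Lambda_I=1+\log_2(B_I/b_I)$ satisfies $\sum_I\Lambda_I\le Ch^{-d}$.*

*Proof.* Let $I^*$ be the concentric cube of triple side. Put $G_I=\sup_{I^*\cap\mathcal T}|\nabla\nu|$ and $K_I=2+G_Ih/\epsilon$.

*A bound for every cube.* Take $B_I=h^d/\epsilon$. Since $f_I$ has mass $h^d$, the set $\{f_I>B_I\}$ has measure at most $\epsilon$.

The polynomial $P_I$ has Lipschitz constant at most $CK_I\epsilon/h$ on $I$. So the preimage of any interval $V\subset R_I$ of length $\epsilon$ has volume at least $ch^dK_I^{-d}$. If $b_I$ is a small multiple of $h^dK_I^{-d}/\epsilon$, then $\{f_I<b_I\}$ contains no such interval.

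By (F3), both exceptional sets have at most $C$ components. This gives $W_I$, with $\Lambda_I\le C\log K_I$.

*A better bound for regular cubes.* Let $K_0\ge8C_0+2$ be a large constant. Call $I$ regular if $I^*\subset\mathcal T$, $K_I\ge K_0$, and $\nabla\nu$ oscillates by at most $G_I/4$ on $I^*$. There is then a unit vector $u$ with $\partial_u\nu\ge3G_I/4$ on $I^*$ and $\partial_uP_I\ge G_I/2$ on $I$. Fubini's theorem along $u$ gives $f_I\le B_I:=Ch^{d-1}/G_I$.

Let $V\subset R_I$ have length $4C_0\epsilon$ and midpoint $y=P_I(t_0)$. Consider segments of length $h$ parallel to $u$, centered at points of $t_0+u^\perp$ within $h/8$ of $t_0$. They lie in $I^*$. On each of them $\nu$ crosses $[y-C_0\epsilon,y+C_0\epsilon]$, which takes length at least $2C_0\epsilon/G_I$. On that portion, $P\in V$. Hence
$$\sum_{I'\subset I^*}\int_Vf_{I'}\ge c\,h^{d-1}\epsilon/G_I.$$
Let $b_I$ be a small multiple of $h^{d-1}/G_I$. The set where all $3^d$ densities $f_{I'}$ are below $b_I$ then contains no such $V$. By (F3) it has at most $C$ components. This gives $W_I$, with $\Lambda_I\le C$.

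*Counting the other cubes.* We may assume that $h$ is small. Always $K_I\le Ch^{1-\alpha}$. So the $O(h^{1-d})$ boundary cubes contribute at most $Ch^{-d}$ to $\sum\Lambda_I$, as do the cubes with $K_I<K_0$.

Let $K_0\le K\le Ch^{1-\alpha}$. Choose a dyadic $w\in[h,1]$ with $w/h\asymp K^{1/(2\alpha-2)}$. For a dyadic cube $U$ of side $w$, let $p$ be the Taylor polynomial of $\nabla\nu$ at its center. Its error on $U^*\cap\mathcal T$ is at most $C\sqrt K\epsilon/h$.

Suppose $I\subset U$ is an interior cube that is not regular and has $K_I\ge K$. The error is then at most $G_I/100$, because $K_0$ is large. So $|p|\le2G_I$ on $I$, while $p$ oscillates by at least $G_I/5$ on $I^*$. Markov's inequality for polynomials bounds this oscillation by $C(h/w)\sup_U|p|$. Thus
$$|p|\le C(h/w)\sup\nolimits_U|p|\qquad\text{on }I.$$
By (F2), there are at most $Ch^{-d}K^{-\theta}$ such cubes in $\mathcal T$. Summing $\log K_I$ over dyadic values of $K$ finishes the proof. ∎

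Now let $\tilde P$ be any function equal on each $I$ to a nonconstant polynomial of degree at most $k$. Define $\tilde f_I$ and $\tilde f$ as before, and put $a_I=\sup_I|\tilde P-P|$. The primitives of $f_I$ and $\tilde f_I$ satisfy
$$F_I(z-a_I)\le\tilde F_I(z)\le F_I(z+a_I). \tag{2}$$
For $f(z)>0$, define
$$\omega_I(z,\delta)=\min\Big\{1,\ \frac{\operatorname{osc}_{[z-\delta,z+\delta]}f_I}{f(z)}\Big\}.$$
Integrals in $z$ are taken over $\{f>0\}$.

**Lemma 3.** *For every $\delta\ge0$,*
$$\int\omega_I(z,\delta)\,dz\le C\Lambda_I(\delta+\epsilon),\qquad\int\frac{(f_I-\tilde f_I)^+}{f}\,dz\le C\Lambda_I(a_I+\epsilon).$$

*Proof.* Cut $R_I\setminus W_I$ at the points where $f_I$ fails to be continuous and monotone. Cut again where $f_I$ crosses one of the levels $2^jb_I$, $j\ge0$. This leaves at most $C\Lambda_I$ open intervals $V$. On each of them $f_I$ is monotone and $\sup_Vf_I\le2\inf_Vf$.

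The points within $\delta$ of $W_I$, of an endpoint of some $V$, or of an endpoint of $R_I$ have measure at most $C\Lambda_I(\delta+\epsilon)$. At any other point, either $\omega_I=0$ or $[z-\delta,z+\delta]$ lies in one $V$. By monotonicity, the oscillation integrates over the latter points to at most $2\delta\sup_Vf_I$. Each $V$ therefore contributes at most $4\delta$.

In the second integral, the integrand is at most $1$ on $W_I$ and vanishes outside $R_I$. By (F3), each $V$ splits into at most $C$ intervals on which $f_I-\tilde f_I$ has constant sign. By (2), the integral of $f_I-\tilde f_I$ over any of them is at most $2a_I\sup_Vf_I$. ∎

**Proposition 1.** *Let $\tilde P$ be random, with $\mathbb Ea_I^2\le A\epsilon^2$ for every $I$. Then $\mathbb E\|q_{\tilde P}-q_P\|_1\le C_Ah^{\alpha-d}$.*

No independence among the $a_I$ is assumed.

*Proof.* Write $q,\tilde q$ for the two quantile densities. We start from
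$$\|\tilde q-q\|_1=2\int(\tilde q-q)^++\int(q-\tilde q).$$
Put $\mathcal E=\int(1-\tilde f/f)^+dz$. Lemmas 2 and 3 give $\mathbb E\mathcal E\le C\epsilon h^{-d}$. By (F1),
$$\int(q-\tilde q)=|\{f>0\}|-|\{\tilde f>0\}|\le\mathcal E.$$

Let $S=Q_P\circ F_{\tilde P}$. Substitute $s=F_{\tilde P}(z)$ and use $1-xy\le(1-x)^++(1-y)^+$ for $x,y\geq0$. This gives
$$\int(\tilde q-q)^+\le|\{f=0<\tilde f\}|+\mathcal E+\int_{\{\tilde f>0\}}\Big(1-\frac{f(z)}{f(S(z))}\Big)^+dz. \tag{3}$$
A point with $f=0<\tilde f$ lies within $a_I$ of some $R_I$, and either outside $R_I$ or in $W_I$. So the first term is at most $\sum_I(2a_I+C\epsilon)$.

For the last term, define
$$\Omega(z,\delta)=\sum_I\omega_I(z,\delta),\qquad\Omega^*(z)=\sum_I\Big(1+\frac{a_I}\epsilon\Big)\omega_I(z,a_I),\qquad D(z)=\epsilon+\sum_Ia_I\frac{f_I(z)}{f(z)}.$$
We claim that its integrand is at most $\Omega^*(z)+2\Omega(z,3D(z))$. This is clear unless $\Omega^*(z)<1$ and $\Omega(z,3D(z))<1/2$. In that case none of the minima defining the $\omega_I$ equals $1$, and (2) gives
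$$|F_{\tilde P}(z)-F_P(z)|\le\sum_Ia_I\{f_I(z)+\omega_I(z,a_I)f(z)\}\le D(z)f(z).$$
Also $f\ge f(z)/2$ within distance $3D(z)$ of $z$. Hence $|S(z)-z|\le3D(z)$, and so
$$f(S(z))\le f(z)\{1+\Omega(z,3D(z))\}.$$
This proves the claim.

Lemmas 2 and 3 give $\mathbb E\int\Omega^*\le C\epsilon h^{-d}$. The weights $f_I(z)/f(z)$ are deterministic and sum to one, so $\mathbb ED(z)^2\le C\epsilon^2$. By Chebyshev's inequality,
$$\mathbb E\int\Omega(z,3D(z))\,dz\le C\sum_{j\ge1}4^{-j}\int\Omega(z,3\cdot2^j\epsilon)\,dz\le C\epsilon h^{-d}.$$
Finally, $\epsilon h^{-d}=h^{\alpha-d}$. ∎

**Proposition 2.** *We have $\|q_{P^h}-q_\nu\|_1\le Ch^{\alpha-d}$.*

*Proof.* Apply Proposition 1 on the cubes of side $h/2$, with base function $P^{h/2}$ and $\tilde P=P^h$. This gives $\|q_{P^h}-q_{P^{h/2}}\|_1\le Ch^{\alpha-d}$. Since $\alpha>d$, the functions $q_{P^h}$ converge in $L_1$ to some $q_\infty$ at the stated rate.

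By (F1), the singular part of $dQ_{P^h}$ has mass $|\{f=0\}\cap[\inf P^h,\sup P^h]|$. Since $\nu(\mathcal T)$ is an interval, $[\inf P^h,\sup P^h]$ is covered by the $C\epsilon$-neighborhoods of the $R_I$. Also $f>0$ on $R_I\setminus W_I$. The singular mass is thus at most $Ch^{\alpha-d}$, which tends to zero.

As $Q_{P^h}\to Q_\nu$ uniformly, we get $Q_\nu(s')-Q_\nu(s)=\int_s^{s'}q_\infty$. Hence $q_\infty=q_\nu$. ∎

### S3 Upper bound for $\alpha=d$

**Lemma 4 (Sard's theorem at the critical smoothness).** *Let $\alpha=d$, $\nu\in\mathcal H$ and $0<\lambda\le1/2$. Let $E$ be the set of points at which all partial derivatives of $\nu$ of orders $1,\dots,d-1$ have absolute value at most $\lambda$. Then the $\lambda$-neighborhood $Y$ of $\nu(E)$ satisfies*
$$|Y|\le C\{\log(1/\lambda)\}^{-d}.$$

*Proof.* We may assume that $\lambda$ is small. Put $J_0=\lfloor d^{-1}\log_2(1/\lambda)\rfloor$ and $h_0=2^{-J_0}$, so that $\lambda\le h_0^d$.

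For a closed dyadic cube $U$ of side $\ell$, let $Y(U)$ be the $\lambda$-neighborhood of $\nu(E\cap U)$. For $0\le J\le J_0$, let $\Gamma(J)$ be the supremum of $|Y(U)|/\ell^d$ over cubes with $\ell\ge2^Jh_0$. We show that $\Gamma(J)\le CJ^{-d}$. Taking $J=J_0$ then proves the lemma.

Fix such a cube $U$ that meets $E$, and let $\rho(t)=\operatorname{dist}(t,E\cap U)$. Taylor's theorem gives
$$|\nabla\nu(t)|\le C\{\rho(t)^{d-1}+\lambda\}. \tag{4}$$
So $\nu$ oscillates by at most $C\delta^d$ on any subcube of side $\delta\ge h_0$ that meets $E$. In particular, $\Gamma(J)\le C$ for all $J$.

*Choosing a scale.* Let $J$ be large, and put $\phi(x)=x\,\mathbb I(x\le2\sqrt d)$. For every $x\ge0$ we have $\sum_i\phi(2^ix)\le4\sqrt d$. Hence there is an integer $i\in[J/4,J/2]$ such that $\delta=2^{-i}\ell$ and $\psi=\phi(\rho/\delta)$ satisfy
$$\int_U\psi\le C\ell^d/J.$$

Consider a segment in $U$ that starts at a point with $\rho\le\sqrt d\,\delta$, and along which $\psi$ has integral at most $\delta$. Since $\rho$ is 1-Lipschitz, reaching $\rho>2\sqrt d\,\delta$ would contribute at least $d\delta$ to this integral. So $\rho\le2\sqrt d\,\delta$ along the whole segment. There $\rho^{d-1}\le C\delta^{d-1}\psi$. By (4), $\nu$ changes by at most $C\delta^d$ along the segment.

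*Joining points within blocks.* Let $\eta>0$ be a small constant. Divide $U$ into dyadic blocks $B$ of side $w$, where $\eta J/2<w/\delta\le\eta J$. For large $J$ we have $\delta\le w\le\ell$. The usual change of variables in the proof of the Poincaré inequality gives
$$\int_B\int_B\Big(\int_{[t,t']}\psi\Big)dt\,dt'\le Cw^{d+1}\int_B\psi.$$
So each block contains a point $t_B$ with
$$\Big|\Big\{t\in B:\int_{[t,t_B]}\psi>\delta\Big\}\Big|\le C\frac w\delta\int_B\psi.$$
These exceptional sets have total volume at most $C\eta\ell^d$. Fix $\eta$ so that this is at most $2^{-d-1}\ell^d$.

Call a dyadic subcube of side $\delta$ bad if it meets $E$ and lies entirely in the exceptional set of its block. On every other subcube of $B$ of side $\delta$ that meets $E$, we have $|\nu-\nu(t_B)|\le C\delta^d$. These subcubes contribute to $Y(U)$ at most
$$C(\ell/w)^d\delta^d\le C\ell^dJ^{-d}.$$
The bad subcubes have side at least $2^{\lceil J/2\rceil}h_0$ and total volume at most $2^{-d-1}\ell^d$. Therefore
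$$\Gamma(J)\le CJ^{-d}+2^{-d-1}\Gamma(\lceil J/2\rceil).$$
By induction, $J^d\Gamma(J)$ is bounded. ∎

**Proposition 3.** *If $\alpha=d$, $\nu,\tilde\nu\in\mathcal H$ and $\|\nu-\tilde\nu\|_\infty\le\epsilon\le1/2$, then $\|q_\nu-q_{\tilde\nu}\|_1\le C\{\log(1/\epsilon)\}^{-d}$.*

*Proof.* We may assume that $\epsilon$ is small. Put $\gamma=\epsilon^{1/8}$ and $\lambda=\gamma^{1/(2d-2)}$. Take $E$ and $Y$ from Lemma 4 for $\nu$. Write $Q,q$ and $\tilde Q,\tilde q$ for the two images.

*A small remainder set.* Let $Z$ consist of the points within $\gamma$ of $\partial\mathcal T$ and the points outside $E$ at which $|\nabla\nu|\le\gamma$. We claim that $|Z|\le C\lambda^{1/d}$.

Take a dyadic cube $U$ of side $w\asymp\lambda^2$ containing a point outside $E$. Let $p$ be the Taylor polynomial of $\nabla\nu$ of degree $d-2$ at that point. Then $\sup_U|p|\ge c\lambda w^{d-2}$, and the Taylor error is at most $Cw^{d-1}$. Wherever $|\nabla\nu|\le\gamma$ in $U$, it follows that $|p|\le C\lambda\sup_U|p|$. Now (F2) proves the claim.

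*The regular part.* Define
$$\chi=\min\Big\{1,\Big(\frac2\gamma\min\{|\nabla\nu|,\operatorname{dist}(\cdot,\partial\mathcal T)\}-1\Big)^+\Big\}.$$
Then $\chi=1$ outside $E\cup Z$, and $\chi$ has Lipschitz constant at most $C/\gamma$. Both gradients are Lipschitz, so $\|\nabla\nu-\nabla\tilde\nu\|_\infty\le C\sqrt\epsilon$. Thus both gradients have norm at least $\gamma/4$ on the support of $\chi$.

Let $g,\tilde g$ be the densities of the images of $\chi\,dt$ under $\nu,\tilde\nu$. For a test function $\varphi$, integration by parts gives
$$\int\varphi'g=-\int\varphi(\nu)\operatorname{div}\Big(\chi\frac{\nabla\nu}{|\nabla\nu|^2}\Big)dt.$$
Hence $g$, and likewise $\tilde g$, has total variation and supremum at most $C\gamma^{-2}$.

As in (2), their primitives differ by at most $C\gamma^{-2}\epsilon$. Their averages over $[y-\sqrt\epsilon,y+\sqrt\epsilon]$ therefore differ by at most $C\gamma^{-2}\sqrt\epsilon$. Put $H(y)=\sup_{|y'-y|\le\epsilon}|\tilde g(y')-g(y)|$. It is bounded by that difference plus the variations of $g$ and $\tilde g$ on the same interval. So
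$$\int_{-L}^LH(y)\,dy\le C\gamma^{-2}\sqrt\epsilon=C\epsilon^{1/4}. \tag{5}$$

*Comparison.* Let $S_0=\{s:\operatorname{dist}(Q(s),\nu(E))\le\lambda/2\}$. On $S_0$, both $Q$ and $\tilde Q$ take values in $Y$. By (F1),
$$\int_{S_0}(q+\tilde q)\le2|Y|.$$

Off $S_0$, we have $Q(s)\notin\nu(E)$ and $\tilde Q(s)\notin\tilde\nu(E)$. Put $v=1-g(Q)q$ and $\tilde v=1-\tilde g(\tilde Q)\tilde q$. By (F1) they are nonnegative, and
$$\int_{S_0^c}v\le\int_{\{t:\,\nu(t)\notin\nu(E)\}}(1-\chi)\le|Z|.$$
The same bound holds for $\tilde v$. Now use the identity
$$q-\tilde q=q\tilde q\{\tilde g(\tilde Q)-g(Q)\}+q\tilde v-\tilde qv.$$
Put $A=\lambda^{-1/(2d)}$. On $S_0^c\cap\{\bar q\le A\}$, the right side has $L_1$ norm at most $CA\epsilon^{1/4}+2A|Z|$, by (F1) and (5). The set $\{\bar q>A\}$ contributes at most $2\int_{\{\bar q>A\}}\bar q\le CA^{-1/(d-1)}$.

Altogether, $\|q-\tilde q\|_1\le2|Y|+C\epsilon^\theta$. Lemma 4 completes the proof. ∎

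### S4 Images for the lower bounds

For $J\ge1$, put
$$\Delta_J=\Big(\sum_{j=1}^J2^{j(1-d/\alpha)}\Big)^{-\alpha}.$$
It has order $1$, $J^{-d}$ or $2^{-J(\alpha-d)}$ according as $\alpha<d$, $\alpha=d$ or $\alpha>d$. In all cases $2^{-Jd}\Delta_J\le2^{-J\alpha}$.

**Lemma 5.** *For each $J\geq1$ there are an amplitude $a\asymp2^{-Jd}\Delta_J$, a function $\nu_0$, and a family $\mathcal I$ of at least $2^{Jd-1}$ disjoint cubes of side at most $2^{-J}$ with the following properties. Each $I\in\mathcal I$ has a function $\psi_I$ supported in $I$ with $|\psi_I|\le1$, and an interval $S_I\subset(0,1)$. The $S_I$ are disjoint. For every $\vartheta\in[0,1]^{\mathcal I}$:*

*(i) $\nu_\vartheta=\nu_0+a\sum_I\vartheta_I\psi_I$ belongs to $\mathcal H$;*

*(ii) the restriction of $q_{\nu_\vartheta}$ to $S_I$ depends only on $\vartheta_I$, and has integral $2a\vartheta_I$.*

*Proof.* Let $\eta_0=1/(64d)$ and $\eta_j=\eta_02^{j(1-d/\alpha)}\Delta_J^{1/\alpha}$, so that $\sum_{j=1}^J\eta_j=\eta_0$.

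*The staircase.* Start from $\mathcal T$. To form generation $j$, bisect each cube of generation $j-1$ into $2^d$ cubes, and shrink each of these concentrically by the factor $1-\eta_j$. Label siblings by $N(I)\in\{0,\dots,2^d-1\}$.

For $I$ in generation $j$, choose a smooth $\varphi_I$ with values in $[0,1]$ that equals $1$ on $I$ and is supported inside the unshrunk cube. Its derivatives of order $l\le k+1$ can be taken to be at most $C(\eta_j2^{-j})^{-l}$. With a small constant $c_0$, set
$$A_j=c_0\Delta_J2^{-jd},\qquad\nu_0=\sum_{j=1}^JA_j\sum_{I\text{ in generation }j}N(I)\varphi_I,\qquad a=A_J/4.$$

The cubes of generation $J$ have a common volume $v$, and cover all of $\mathcal T$ except a set $O$ with $|O|\le1/64$. On each such cube, $\nu_0$ equals a constant $y_I$. These constants are base-$2^d$ expansions with distinct digit strings, so they are at least $4a$ apart.

For each of these cubes, choose a smooth $\psi_I$ supported in $I$, with $|\psi_I|\le1$ and derivatives of order $l\le k+1$ at most $C2^{Jl}$. Let it equal $1$ on a set of volume $7v/16$, and $-1$ on another such set.

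The gradients of all the functions $\varphi_I$ and $\psi_I$ have supports with disjoint interiors. Moreover,
$$A_j=c_0\eta_0^{-\alpha}(\eta_j2^{-j})^\alpha,\qquad a\le c_02^{-J\alpha}.$$
So the Hölder norm of $\nu_\vartheta$ is at most $Cc_0$, uniformly in $J$. This proves (i) for small $c_0$.

*The quantiles.* The windows $V_I=(y_I-2a,y_I+2a)$ are disjoint. Let $\mathcal I$ consist of the cubes for which
$$|\{t\in O:\nu_0(t)\in V_I\}|\le v/16.$$
Since $|O|\le1/64$ and $2^{Jd}v\ge1/2$, at least half of the cubes qualify.

The number $s_I=|\{\nu_\vartheta\le y_I-2a\}|$ does not depend on $\vartheta$, and $F_{\nu_\vartheta}$ on $V_I$ depends only on $\vartheta_I$. Within $V_I$, the volumes are as follows.

- Values below $y_I-a\vartheta_I$ occupy at most $v/16$, and values up to and including it occupy at least $7v/16$.
- Values below $y_I+a\vartheta_I$ occupy at most $5v/8$, and values up to and including it occupy at least $v$.

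Hence
$$Q_{\nu_\vartheta}(s_I+v/4)=y_I-a\vartheta_I,\qquad Q_{\nu_\vartheta}(s_I+3v/4)=y_I+a\vartheta_I.$$
Take $S_I=[s_I+v/4,\,s_I+3v/4]$. These intervals are disjoint, and Lemma 1 gives (ii). ∎

In model (1), the data depend on $\vartheta_I$ only through a statistic with law $N(\varrho_I\vartheta_I,1)$. These statistics are independent across cubes, and
$$\varrho_I^2=\frac{a^2}{\sigma^2}\sum_l\psi_I(t_l)^2\le C\,2^{-2J\alpha}(m2^{-Jd}+1). \tag{6}$$

We use Assouad's lemma in the following form (Tsybakov 2009, Section 2.7). Suppose the models are indexed by $\{0,1\}^{\mathcal I}$, and the loss is at least a sum of nonnegative terms, with term $I$ depending only on the estimator and coordinate $I$. Suppose the two values of each term add up to at least $\beta$. If neighboring models have total variation distance at most $1-c$, the minimax risk is at least $c\beta\,\#\mathcal I/2$.

### S5 Proofs of the main results

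**Proof of Theorem 1.** For $\alpha<d$, use $\|q_\nu\|_1\le2L$. For $\alpha=d$, use Proposition 3. For $\alpha>d$, take a dyadic $h$ with $h^\alpha\asymp\epsilon$. Apply Proposition 2 to both images and Proposition 1 to their two approximations.

For the lower bound, take the smallest $J$ for which $a\le\epsilon$ in Lemma 5. Compare $\vartheta\equiv0$ with $\vartheta\equiv1$. The quantile densities differ in $L_1$ by at least $2a\,\#\mathcal I\asymp\Delta_J$, which has the required order. ∎

**Proof of Theorem 2.** Since $(\sqrt x-\sqrt y)^2\le|x-y|$, it suffices to bound the first loss from above and the second from below. For $\alpha<d$, or bounded $m$, the upper bound is trivial.

Let $\alpha\ge d$ and $m$ be large. Each cube in step (i) contains a product grid of order $mh^d$ pixels. On polynomials of degree $k$, the root mean square over this grid is equivalent to the supremum norm. The least squares fit is a projection of bounded rank. So any noise with covariance at most $\sigma^2$ times the identity gives
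$$\mathbb E\sup_I|\hat P-\nu|^2\le C\{h^{2\alpha}+\sigma^2/(mh^d)\}\le Ch^{2\alpha}.$$

For $\alpha>d$, Propositions 1 and 2 now give $\mathbb E\|\hat q-q_\nu\|_1\le Ch^{\alpha-d}\asymp r(m)$.

For $\alpha=d$, summing over cubes gives $\mathbb E\|\hat P-\nu\|_\infty^2\le Ch^d$. With probability at least $1-Ch^{d/2}$, we then have $\|\hat\nu-\nu\|_\infty\le2h^{d/4}+m^{-1}$. Proposition 3 gives the rate $(\log m)^{-d}$.

For the lower bound, take the smallest $J\ge1$ with $2^{J(2\alpha+d)}\ge m$, and let $\vartheta\in\{0,1\}^{\mathcal I}$. By (6), $\varrho_I\le C$, so neighboring models have total variation distance at most $1-c$. The triangle inequality in $L_2(S_I)$ gives
$$\int_{S_I}\big(\sqrt{\hat q}-\sqrt{q_{\nu_\vartheta}}\big)^2\ge\Big\{\Big(\int_{S_I}\hat q\Big)^{1/2}-(2a\vartheta_I)^{1/2}\Big\}^2.$$
Assouad's lemma applies with $\beta=a$. The risk is at least $ca\,\#\mathcal I\asymp\Delta_J\asymp r(m)$. ∎

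**Proof of Corollary 1.** Part (i) follows from Theorem 2 and
$$|[\log x]_T-[\log y]_T|^2\le2Te^T|x-y|.$$
For (ii), put $\hat q=\exp[\hat\Psi]_T$. By Lemma 1,
$$\|\hat q-q_\nu\|_1\le e^T\big\|[\hat\Psi]_T-[\log q_\nu]_T\big\|_2+e^{-T}+\int_{\{\bar q>e^T\}}\bar q.$$
Choose $T$ so that the last two terms total less than half of the lower bound in Theorem 2. ∎

**Proof of Theorem 3.** For fixed $s$, the integral over $\tau$ is a 1-Wasserstein distance. Between the empirical laws of the $\hat q_i(s)$ and the $q_{\nu_i}(s)$, this distance is at most $n^{-1}\sum_i|\hat q_i(s)-q_{\nu_i}(s)|$. Between the latter empirical law and the population law, its mean is at most $\bar q(s)/(2\sqrt n)$. Integrating over $s$ and using Theorem 2 proves the upper bound.

For the lower bound, fix an integer $K\ge(2+d)/\zeta$. Let $\ell_1,\dots,\ell_K$ be the Lagrange polynomials for the nodes $x_j=j/K$. For small $x_0>0$, put
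$$c_j=\ell_j(x_0)-\ell_j(0),\qquad b=\sum_jc_j^+=\sum_jc_j^-.$$
Fix $x_0$ so that $b<1/4$, and define probability measures on $[0,1]$ by
$$\pi_0=\frac{\delta_0+\sum_jc_j^+\delta_{x_j}}{1+b},\qquad\pi_1=\frac{\delta_{x_0}+\sum_jc_j^-\delta_{x_j}}{1+b}.$$
Their moments of order below $K$ agree. Taylor expansion of the normal density in $L_1$ shows that the mixtures of $N(\varrho\vartheta,1)$ over $\pi_0$ and $\pi_1$ differ by at most $C_K\varrho^K$ in total variation.

For $\iota\in\{0,1\}^{\mathcal I}$, let $\Pi_\iota$ be the law of $\nu_\vartheta$ when the $\vartheta_I\sim\pi_{\iota_I}$ are independent. Take the smallest $J\ge1$ with $2^{J(2\alpha+d)}\ge Mmn^\zeta$, where $M\geq1$ is a constant. By (6) and $\alpha\ge1$,
$$\varrho_I\le C(Mn^\zeta)^{-1/(2+d)}.$$
For $M$ large, depending on $\zeta$, the laws of all $n$ subjects under neighboring $\iota$ differ in total variation by at most $nC_K\varrho_I^K\le1/2$.

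Under $\Pi_\iota$, the coefficient $\vartheta_I$ equals $x_0\iota_I$ with probability greater than $3/4$. Let $\tau\in[1/4,3/4]$. By Lemma 5(ii), the curve $\xi(\tau,\cdot)$ on $S_I$ is the quantile density corresponding to that value of $\vartheta_I$. Therefore
$$\int_{S_I}\xi(\tau,s)\,ds=2ax_0\iota_I.$$
Assouad's lemma, applied at $\tau=1/2$ or after integrating over $\tau\in[1/4,3/4]$, gives a risk of at least $c_\zeta a\,\#\mathcal I$. This has order $\Delta_J$, which is at least a constant depending on $\zeta$ times $r(mn^\zeta)$. ∎

## References

Almgren, F. J. & Lieb, E. H. (1989), 'Symmetric decreasing rearrangement is sometimes continuous', *Journal of the American Mathematical Society* **2**, 683–773.

Bates, S. M. (1993), 'Toward a precise smoothness hypothesis in Sard's theorem', *Proceedings of the American Mathematical Society* **117**, 279–283.

Brudnyi, Yu. A. & Ganzburg, M. I. (1973), 'On an extremal problem for polynomials in $n$ variables', *Mathematics of the USSR-Izvestiya* **7**, 345–356.

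Chernozhukov, V., Fernández-Val, I. & Luo, Y. (2018), 'The sorted effects method: discovering heterogeneous effects beyond their averages', *Econometrica* **86**, 1911–1938.

Comte, G., Lion, J.-M. & Rolin, J.-P. (2000), 'Nature log-analytique du volume des sous-analytiques', *Illinois Journal of Mathematics* **44**, 884–888.

Jacobsen, N. & Neumeyer, N. (2026), 'Local polynomial estimation of quantile density functions', arXiv:2607.16016.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999), 'On estimation of the $L_r$ norm of a regression function', *Probability Theory and Related Fields* **113**, 221–253.

Petersen, A. & Müller, H.-G. (2016), 'Functional data analysis for density functions by transformation to a Hilbert space', *The Annals of Statistics* **44**, 183–218.

Qiao, W. (2021), 'Nonparametric estimation of surface integrals on level sets', *Bernoulli* **27**, 155–191.

Srivastava, A. & Klassen, E. P. (2016), *Functional and Shape Data Analysis*, Springer.

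Stone, C. J. (1982), 'Optimal global rates of convergence for nonparametric regression', *The Annals of Statistics* **10**, 1040–1053.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.

van den Dries, L. & Miller, C. (1994), 'On the real exponential field with restricted analytic functions', *Israel Journal of Mathematics* **85**, 19–56.

Whitney, H. (1935), 'A function not constant on a connected set of critical points', *Duke Mathematical Journal* **1**, 514–517.

Yang, H., Baladandayuthapani, V., Rao, A. U. & Morris, J. S. (2020), 'Quantile function on scalar regression analysis for distributional data', *Journal of the American Statistical Association* **115**, 90–106.

Yomdin, Y. (1983), 'The geometry of critical and near-critical values of differentiable mappings', *Mathematische Annalen* **264**, 495–515.

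Zhou, X., Ding, S., Wang, J., Liu, R., Kong, L. & Huang, C. (2022), 'Density-on-scalar single-index quantile regression model', manuscript dated July 11, 2022.
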